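# Minimizing the Attacker's Deception Space in Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who fits a behavior model to past attacks can be misled by an attacker who adds attacks of its own. Butler, Nguyen and Sinha determined which Quantal Response parameters such an attacker can force on maximum likelihood estimation. We ask how small this *deception space* becomes when the defender chooses its learning rule. Let $f$ be the ratio of deceptive to non-deceptive attacks, and measure size in total variation. First, the known interval can have radius close to 1 for every $f>0$. We identify the deception that no defender can exclude, and confine the attacker to it. Second, for models with $d$ parameters and $N$ non-deceptive attacks, we give a polynomial-time learner whose deception space has radius $O(df)+\tilde O(\sqrt{d/N})$ in every game. Third, under the randomized Exponential Time Hypothesis, no polynomial-time learner can replace $df$ by $d^{1-\gamma}f$ for any $\gamma>0$. Finally, we derive a maximin guarantee that holds however the attacker reasons.

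## 1 Introduction

Defense strategies in security games are often optimized against a behavior model estimated from attack records. The *partial behavior deception* model [24] captures a weakness of this practice: a rational attacker hides among boundedly rational ones and adds attacks to distort the estimate.

The main theorem of Butler, Nguyen and Sinha [5, Theorem 1] describes what this attacker can achieve against maximum likelihood estimation (MLE) of a single Quantal Response (QR) parameter. The inducible parameters form an explicit interval. That description is exact for MLE, so a smaller deception space requires a different learner. We determine how small the space can be made, for any number of parameters and with finitely many attacks.

Our *first contribution* concerns the setting of [5]. For every $f>0$, their interval can contain a behavior almost disjoint from the true one. We characterize exactly the parameters that no defender can exclude. Clipping MLE then confines the attacker to the intersection of this set with the interval of [5] (Theorem 1). This step is elementary and supplies our benchmark.

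Our *second contribution* is the main result (Theorem 2). With $d$ parameters, a deterministic polynomial-time learner comes within a factor $O(d)$ of the benchmark, plus a nearly optimal sampling error. It needs no distributional or conditioning assumption on the targets. Payoff magnitudes and rationality enter the error only through the logarithm of their bit length.

Our *third contribution* shows that the exponent of $d$ is optimal for polynomial-time learners, under a standard complexity hypothesis (Theorem 3). *Finally*, we turn the estimate into a maximin guarantee.

## 2 Related Work

**Deception in Security Games.** Attackers who imitate a false type are studied in [12,25], and partial deception in [24,5]. The defense in [5] inverts the optimization problem of an attacker who expects a naive defender. Our guarantees cover every feasible manipulation.

**Adversarial Learning.** Lu, Kamath and Yu [21] give a reachability criterion for poisoning a fixed loss. It extends the first-order analysis of MLE to many parameters, but it does not shrink the reachable set. Minimum-distance estimation [29,10] has error $O(f)$ plus sampling error, but its direct implementation takes time exponential in $d$.

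Efficient learners with error $\tilde O(f)$ are known for exponential families with well-conditioned covariance and subexponential tails [8], and for binomial regression with sub-Gaussian design and bounded parameter [3]. Those bounds are better than ours where they apply, but security games need not satisfy their assumptions. Arbitrary designs are treated in [7] for linear regression with randomly located corruptions. A loss of order $d$ is familiar for noiseless halfspaces and subspaces with outliers [19,16]. We know of no earlier polynomial-time guarantee like Theorem 2 for arbitrary logit models.

**Borrowed Techniques.** Theorem 1 applies classical ideas on contaminated data [17,10,6]. The closest precursor of our algorithm is due to Diakonikolas, Park and Tzamos [9], who recompute a Forster transform [11] at each ellipsoid step when the clean labels are noiseless. We also use comparisons between data and model draws [14], a scatter equation of Maronna's type [22], sample compression [20], and Yatracos selection [29]. The new ingredients are weights suited to random responses and their compression by spectral sparsification [4]. Our lower bound passes through sparse solutions of linear systems [2,1]. Its use of hashing is inspired by dispersers and lossless condensers in hardness proofs [28,27].

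## 3 Preliminaries

### 3.1 Stackelberg Security Games

The defender covers $T$ targets with probabilities $\mathbf x=(x_i)$. An attack on target $i$ gives expected utilities $U_i^d(x_i)$ and $U_i^a(x_i)$ to the two players. Each target has a known feature vector $\phi_i(\mathbf x)\in\mathbb R^d$. An attacker with parameter $\lambda\in\mathbb R^d$ chooses $i$ with probability
$$q_i(\mathbf x;\lambda)=\frac{e^{\lambda\cdot\phi_i(\mathbf x)}}{\sum_j e^{\lambda\cdot\phi_j(\mathbf x)}}.$$
QR is the case $d=1$, $\phi_i=U_i^a(x_i)$. Subjective Utility QR [26] is another special case.

The defender trains with fixed strategies $\mathbf x^1,\dots,\mathbf x^M$. Write $\phi_i^m=\phi_i(\mathbf x^m)$, $q_i^m(\lambda)=q_i(\mathbf x^m;\lambda)$ and $p_i^m=q_i^m(\lambda^{\rm true})$.

### 3.2 Partial Behavior Deception Model

Round $m$ contains $N_m\ge1$ non-deceptive attacks drawn from $p^m$. All draws are independent, and their counts are $n_i^m$. Knowing these counts and the learner, the deceptive attacker chooses any integer counts $\mathbf z$ with
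$$z_i^m\ge n_i^m,\qquad Z_m:=\sum_i z_i^m\le(1+f)N_m .$$
We call such $\mathbf z$ *reachable*. The defender observes $\mathbf z$ and knows $f\in[0,1]$. Put $N=\sum_mN_m$ and $Z=\sum_mZ_m$. In the *ideal regime* of [5, Theorem 1], $n_i^m=N_mp_i^m$ and $\mathbf z$ may be fractional.

A *learner* maps $\mathbf z$ to a parameter. Its *deception space* is the set of its outputs on reachable data. We measure this set by
$$\mathrm{TV}_m(\lambda,\lambda')=\tfrac12\sum_i|q_i^m(\lambda)-q_i^m(\lambda')|,\qquad \mathrm{TV}_G=\sum_{m\in G}\frac{N_m}{N_G}\mathrm{TV}_m .$$
Here a *group* $G$ is either a single round or the set of all rounds, and $N_G,Z_G$ are its totals.

### 3.3 The Deception Space of Maximum Likelihood

For QR, let $U^a(\mathbf x;\lambda)=\sum_iq_i(\mathbf x;\lambda)U_i^a(x_i)$, and assume that utilities are nonconstant in some round. By [5, Theorem 1], the deception space of MLE in the ideal regime is $[\lambda^{\rm learnt}_{\min},\lambda^{\rm learnt}_{\max}]$. The lower endpoint solves
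$$\sum_mN_m\big[U^a(\mathbf x^m;\lambda^{\rm true})+f\min_iU_i^a(x_i^m)-(1+f)U^a(\mathbf x^m;\lambda)\big]=0,\tag{1}$$
and the upper endpoint solves the same equation with $\max_i$.

**Observation 1.** *For every $f\in(0,1]$ and $T\ge3/f$, there is a one-round QR game in which this interval contains a parameter at total variation distance at least $1-2/T$ from $\lambda^{\rm true}$.*

Proofs of all statements appear in the appendix.

## 4 Shrinking the Deception Space

### 4.1 Characterizing Unavoidable Deception

Define
$$\mathcal B(f)=\{\lambda:\mathrm{TV}_m(\lambda,\lambda^{\rm true})\le f\text{ for all }m\}.$$
For QR, sort the targets of each round by attacker utility. Let $I(\mathbf z)$ be the set of $\lambda$ such that, for every round $m$ and every prefix or suffix $A$ of its order,
$$\sum_{i\in A}q_i^m(\lambda)\le\frac{1+f}{Z_m}\sum_{i\in A}z_i^m+\epsilon_m.\tag{2}$$
Here $\epsilon_m=\sqrt{\ln(2M/\delta)/Z_m}$ for a failure probability $\delta\in(0,1)$, and $\epsilon_m=0$ in the ideal regime. *Clipped MLE* projects the MLE onto $I(\mathbf z)$, with infinite values read as limits.

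**Theorem 1 (Unavoidable Deception).**

*(a) In the ideal regime, for any $d$, some dataset is reachable from both $\lambda$ and $\lambda^{\rm true}$ if and only if $\lambda\in\mathcal B(f)$.*

*(b) For QR, $I(\mathbf z)$ is an interval. With probability at least $1-\delta$, for all reachable $\mathbf z$, it contains $\lambda^{\rm true}$ and has $\mathrm{TV}_m$-diameter at most $f+2\epsilon_m$ for every $m$.*

*(c) For QR in the ideal regime, the union of $I(\mathbf z)$ over reachable $\mathbf z$ is exactly $\mathcal B(f)$. The deception space of clipped MLE is contained in*
$$[\lambda^{\rm learnt}_{\min},\lambda^{\rm learnt}_{\max}]\cap\mathcal B(f).$$

So clipping never enlarges the interval of [5], and in Observation 1 it reduces the radius from nearly 1 to at most $f$. Conversely, if $\lambda\in\mathcal B(f)$ is at distance $f$ in some round, (a) shows that every learner can be made to err by $f/2$ under one of the two parameters.

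### 4.2 PaRC: Confining Deception with Many Parameters

For $d>1$ there is no common order of the targets, and the parameters consistent with the data need not form a convex set. Our learner for this case is PaRC (**Pa**irwise **R**eweighted **C**uts).

To discuss running time, scale rational features to be integral, and let $L\ge1$ be a known integer with $\|\phi_i^m\|,\|\lambda^{\rm true}\|\le2^L$. Put
$$\Lambda_0=d\ln(2dMTLN)+\ln(1/\delta).$$

**Theorem 2 (Deception Space of PaRC).** *PaRC is deterministic and runs in time polynomial in $d,M,T,L,Z$ and the bit lengths of $f,\delta$. It outputs a parameter $\hat\lambda$ and radii $r_G$. In every game, with probability at least $1-\delta$, simultaneously for all reachable $\mathbf z$ and all groups $G$,*
$$\mathrm{TV}_G(\hat\lambda,\lambda^{\rm true})\le r_G\le C\Big(df+\sqrt{\Lambda_0/N_G}\Big),$$
*where $C$ is an absolute constant.*

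Up to sampling error, the deception space therefore lies in $\mathcal B(Cdf)$. The sampling term is optimal up to logarithms. Indicator features represent all positive distributions on $d+1$ targets, for which error of order $\min\{1,\sqrt{d/N}\}$ is unavoidable even when $f=0$ [15].

**Notation.** Let $\lfloor t\rfloor_2$ be the largest integer power of two not exceeding $t$, and let $\|v\|_\Sigma=\sqrt{v^\top\Sigma^{-1}v}$. Since $N\le Z\le2N$, the learner can compute a power of two $\Lambda\in[C_0\Lambda_0,8C_0\Lambda_0]$, where $C_0$ is a large absolute constant. Let $\alpha_G$ be $df+\sqrt{\Lambda/Z_G}$ rounded up to a power of two.

**Computing a cut.** Fix a group $G$ and a trial parameter with $\|\lambda\|\le2^{L+1}$. We compare each observed target $i$ with a target $j$ that $\lambda$ predicts. For each triple $e=(m,i,j)$ with $m\in G$, set
$$v_e=\phi_i^m-\phi_j^m,\qquad\mu_e=z_i^m\tilde q_j^m,$$
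where $\tilde q_j^m\ge0$ is dyadic and $0\le q_j^m(\lambda)-\tilde q_j^m\le(ZT2^{2L+3})^{-1}$.

Let $k$ be the least power of two with $k\ge\max\{1,512fZ_G\}$. Put $\tau=\min\{1,\Lambda/k\}$ and $\nu=2^{-2L-7}$, and define
$$\omega(\rho)=\min\{1,\tau/\rho\},\qquad\kappa(\rho)=\min\{1/\tau,1/\rho,1/\rho^2\},$$
$$\Phi(\Sigma)=\nu I+\frac1k\sum_e\mu_e\,\big\lfloor\kappa(\|v_e\|_\Sigma)\big\rfloor_2\,v_ev_e^\top .$$

1. Start at $\Sigma=Z2^{2L+3}I$. While $\det\Phi(\Sigma)<\frac12\det\Sigma$, replace $\Sigma$ by $\Phi(\Sigma)$.
2. Sparsify $\Phi(\Sigma)$ to a sum $\tilde\Sigma$ of at most $16d$ rank-one terms, with $\Phi(\Sigma)\preceq\tilde\Sigma\preceq9\Phi(\Sigma)$, as detailed in the proof of Lemma 1.
3. Set $w_e=\lfloor\min\{1,\tau/(3\|v_e\|_{\tilde\Sigma})\}\rfloor_2$ and return $g_G(\lambda)=\sum_e\mu_ew_ev_e$.

**Lemma 1.** *These steps take polynomial time. With $\rho_e=\|v_e\|_\Sigma$,*
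$$\tfrac12\Sigma\preceq\Phi(\Sigma)\preceq\Sigma,\qquad\omega(\rho_e)/9\le w_e\le\omega(\rho_e).$$
*Moreover, $w$ belongs to a family $\mathcal W$ of $[0,1]$-valued weights, symmetric in $i,j$, that does not depend on the attack counts and has $\ln|\mathcal W|=O(\Lambda_0)$.*

**The search.** PaRC runs the ellipsoid method in the ball $\|\lambda\|\le2^{L+1}$. A cut at $\lambda$ retains $\{\lambda':g_G(\lambda)\cdot(\lambda'-\lambda)\ge0\}$. Centers outside the ball are cut off by the ball constraint. Each run has a polynomial step limit and also stops if the cut vector is zero.

*Stage 1.* For each $G$, run the method with cuts $g_G$, and record the centers inside the ball in a list $\mathcal L_G$. Define
$$h_i^m(\lambda',\lambda'')=\min\{1,\;ZT\,(q_i^m(\lambda')-q_i^m(\lambda''))_+\},$$
$$\mathrm{score}(\lambda)=\max_{\lambda',\lambda''\in\mathcal L_G}\Big|\sum_{m\in G}\sum_i\big(z_i^m-Z_mq_i^m(\lambda)\big)h_i^m(\lambda',\lambda'')\Big|.$$
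Choose $\lambda_G\in\mathcal L_G$ with score within 1 of the minimum.

*Stage 2.* Run the method once more. Let $\widetilde{\mathrm{TV}}_G=\sum_{m\in G}(Z_m/Z_G)\mathrm{TV}_m$. At each center $\lambda$ inside the ball, estimate every $\widetilde{\mathrm{TV}}_G(\lambda,\lambda_G)$ to within $\alpha_G$. If each estimate is at most $5C_2\alpha_G$, where $C_2$ is the constant of Lemma 4, output $\lambda$. Otherwise cut with a violating group. If the run ends without output, return 0. The radii are $r_G=13C_2\alpha_G$.

### 4.3 Guarantees with Limited Data

The attacker influences both the trial parameters and the weights, so concentration must hold uniformly over them. This is the purpose of Step 2: a general matrix has order $d^2$ parameters, whereas $\tilde\Sigma$ is described by $\tilde O(d)$ bits. Write $u_e=(\lambda^{\rm true}-\lambda)\cdot v_e$.

**Lemma 2.** *With probability at least $1-\delta$, for all groups $G$, parameters $\lambda,\lambda'$, weights $w\in\mathcal W$ and integers $Z\in[N,2N]$,*
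$$\sum_e n_i^mq_j^m(\lambda)\,w_eu_e\ge2\sum_e n_i^mq_j^m(\lambda)\,w_e\ln\cosh(u_e/2)-\Lambda,\tag{3}$$
$$N_G\mathrm{TV}_G(\lambda,\lambda^{\rm true})\le\sum_e n_i^mq_j^m(\lambda)\min\{1,|u_e|\}+\sqrt{N_G\Lambda},\tag{4}$$
$$\Big|\sum_{m\in G}\sum_i(n_i^m-N_mp_i^m)\,h_i^m(\lambda,\lambda')\Big|\le\sqrt{N_G\Lambda}.\tag{5}$$

On this event, the next two lemmas hold for every reachable $\mathbf z$, with absolute constants $C_2\ge C_1\ge1$.

**Lemma 3.** *If $\|\lambda\|\le2^{L+1}$ and $\mathrm{TV}_G(\lambda,\lambda^{\rm true})>C_1\alpha_G$, then $g_G(\lambda)\cdot(\lambda^{\rm true}-\lambda)>1$.*

**Lemma 4.** *For every group, $\mathrm{TV}_G(\lambda_G,\lambda^{\rm true})\le C_2\alpha_G$.*

## 5 Limits of Efficient Counter-Deception

The factor $d$ between Theorems 1 and 2 is a computational cost.

**Theorem 3 (Optimality of the Exponent).** *Fix $C\ge1$ and $\gamma\in(0,1)$. Suppose that a randomized polynomial-time learner satisfies*
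$$\mathrm{TV}_1(\hat\lambda,\lambda^{\rm true})\le Cd^{1-\gamma}f+(dTL)^CN^{-\gamma}$$
*with probability at least $2/3$, in every one-round game and against every deception strategy. Then 3SAT on $b^2$ variables has a bounded-error algorithm running in time $2^{O(b\log b)}$. In particular, the randomized Exponential Time Hypothesis [18] fails.*

The theorem concerns learners that output a parameter, as those of [5,24] do.

## 6 Maximin with a Certified Uncertainty Set

Let $j(\mathbf x)$ be the rational attacker's best response. The planning objective of [5] is
$$V(\mathbf x,\lambda)=fU^d_{j(\mathbf x)}(x_{j(\mathbf x)})+\sum_iq_i(\mathbf x;\lambda)U_i^d(x_i).$$
Let $D$ be the range of the defender's payoffs, and let $\mathcal U=\{\lambda:\mathrm{TV}_m(\lambda,\hat\lambda)\le r_{\{m\}}\ \forall m\}$.

**Corollary 1.** *Let $\hat{\mathbf x}$ maximize $\inf_{\lambda\in\mathcal U}V(\mathbf x,\lambda)$. With probability at least $1-\delta$, for every reachable $\mathbf z$,*
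$$V(\hat{\mathbf x},\lambda^{\rm true})\ge\inf_{\lambda\in\mathcal U}V(\hat{\mathbf x},\lambda)\ge\max_m\big[V(\mathbf x^m,\lambda^{\rm true})-2Dr_{\{m\}}\big].$$

Thus the maximin value is a valid lower bound against attackers at every level of the cognitive hierarchy. We make no claim about the time needed to solve the maximin problem.

## 7 Conclusion

The deception space of MLE can have radius near 1 under arbitrarily little manipulation. Polynomial-time learning reduces it to $O(df)$ plus a nearly optimal sampling error, and the exponent of $d$ is conditionally optimal. Our distances refer to the training strategies. We have not optimized the constants or evaluated PaRC experimentally.

## References

1. Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theor. Comput. Sci. **209** (1998)
2. Arora, S., Babai, L., Stern, J., Sweedyk, Z.: The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS **54** (1997)
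3. Awasthi, P., Das, A., Kong, W., Sen, R.: Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777 (2022)
4. Batson, J., Spielman, D., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41** (2012)
5. Butler, A.R., Nguyen, T.H., Sinha, A.: Countering attacker data manipulation in security games. In: GameSec (2021)
6. Chen, M., Gao, C., Ren, Z.: Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist. **46** (2018)
7. Chen, S., Koehler, F., Moitra, A., Yau, M.: Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. In: FOCS (2021)
8. Diakonikolas, I., Kane, D.M., Stewart, A., Sun, Y.: Outlier-robust learning of Ising models under Dobrushin's condition. In: COLT (2021)
9. Diakonikolas, I., Park, J., Tzamos, C.: ReLU regression with Massart noise. In: NeurIPS (2021)
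10. Donoho, D., Liu, R.: The "automatic" robustness of minimum distance functionals. Ann. Statist. **16** (1988)
11. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. JCSS **65** (2002)
12. Gan, J., Guo, Q., Tran-Thanh, L., An, B., Wooldridge, M.: Manipulating a learning defender and ways to counteract. In: NeurIPS (2019)
13. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
14. Gutmann, M., Hyvärinen, A.: Noise-contrastive estimation. In: AISTATS (2010)
15. Han, Y., Jiao, J., Weissman, T.: Minimax estimation of discrete distributions under $\ell_1$ loss. IEEE Trans. Inf. Theory **61** (2015)
16. Hardt, M., Moitra, A.: Algorithms and hardness for robust subspace recovery. In: COLT (2013)
17. Horowitz, J., Manski, C.: Identification and robustness with contaminated and corrupted data. Econometrica **63** (1995)
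18. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. JCSS **62** (2001)
19. Kearns, M., Li, M.: Learning in the presence of malicious errors. SIAM J. Comput. **22** (1993)
20. Littlestone, N., Warmuth, M.: Relating data compression and learnability. Manuscript (1986)
21. Lu, Y., Kamath, G., Yu, Y.: Exploring the limits of model-targeted indiscriminate data poisoning attacks. In: ICML (2023)
22. Maronna, R.: Robust M-estimators of multivariate location and scatter. Ann. Statist. **4** (1976)
23. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18** (1990)
24. Nguyen, T.H., Sinha, A., He, H.: Partial adversarial behavior deception in security games. In: IJCAI (2020)
25. Nguyen, T.H., Yadav, A.: A complete analysis on the risk of using quantal response. Games **13**(6), 81 (2022)
26. Nguyen, T.H., Yang, R., Azaria, A., Kraus, S., Tambe, M.: Analyzing the effectiveness of adversary modeling in security games. In: AAAI (2013)
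27. Ta-Shma, A., Umans, C., Zuckerman, D.: Lossless condensers, unbalanced expanders, and extractors. Combinatorica **27** (2007)
28. Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. In: FOCS (1999)
29. Yatracos, Y.: Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. **13** (1985)

## Appendix

### Proof of Observation 1

Take attacker utilities $(-T,0,\dots,0,1)$ and $\lambda^{\rm true}=2\ln T$. Then $p_T\ge T^2/(T^2+T-1)\ge1-1/T$. By (1),
$$U^a(\mathbf x;\lambda^{\rm learnt}_{\min})\le\frac{1-fT}{1+f}\le-1<\frac{1-T}T=U^a(\mathbf x;0).$$
The derivative of $U^a(\mathbf x;\lambda)$ in $\lambda$ is a variance, so $\lambda^{\rm learnt}_{\min}<0$. The interval contains $\lambda^{\rm true}$, and hence also $0$. At $\lambda=0$, target $T$ has probability $1/T$. ∎

### Proof of Theorem 1

(a) A common dataset must dominate $N_m\max\{p_i^m,q_i^m(\lambda)\}$. These numbers sum to $N_m(1+\mathrm{TV}_m(\lambda,\lambda^{\rm true}))$, which is within budget exactly when the distance is at most $f$. In that case they form a common dataset.

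(b) Write $q^m(A;\lambda)$ for the left side of (2). Its derivative is the covariance of $\mathbf 1_A$ with the attacker's utility. This is nonpositive for prefixes and nonnegative for suffixes, so $I(\mathbf z)$ is a closed interval.

The distribution function of $N_m$ independent samples deviates from the true one by more than $\epsilon$ in supremum norm with probability at most $2e^{-2N_m\epsilon^2}$ [23]. Take $\epsilon=\sqrt{\ln(2M/\delta)/(2N_m)}\le\epsilon_m$ and a union bound over rounds. Since $n_i^m/N_m\le(1+f)z_i^m/Z_m$, we get $\lambda^{\rm true}\in I(\mathbf z)$ for all reachable $\mathbf z$.

For $\lambda,\lambda'\in I(\mathbf z)$, the set $A=\{i:q_i^m(\lambda)>q_i^m(\lambda')\}$ is a prefix or suffix. Add (2) for $(A,\lambda)$ and for $(A^c,\lambda')$. This gives $1+\mathrm{TV}_m(\lambda,\lambda')\le1+f+2\epsilon_m$.

(c) The same argument with $\epsilon_m=0$ gives $\lambda^{\rm true}\in I(\mathbf z)\subseteq\mathcal B(f)$. Conversely, each $\lambda\in\mathcal B(f)$ lies in $I(\mathbf z)$ for the common dataset from (a). Finally, the clipped value lies between the MLE and $\lambda^{\rm true}$, and both belong to $[\lambda^{\rm learnt}_{\min},\lambda^{\rm learnt}_{\max}]$. ∎

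### Proof of Lemma 1

Let $\Gamma=Z2^{2L+3}$. Since $k\tau\ge1$, $\sum_e\mu_e\le Z$ and $\|v_e\|\le2^{L+1}$, we always have $\nu I\preceq\Phi(\Sigma)\preceq\Gamma I$.

Increasing $\Sigma$ decreases each $\|v_e\|_\Sigma$, and $\kappa$ is nonincreasing. Thus $\Phi$ is monotone, and the iterates decrease. Each replacement at least halves the determinant, so there are at most $d\log_2(\Gamma/\nu)$ replacements. At termination, the eigenvalues of $\Sigma^{-1}\Phi(\Sigma)$ lie in $(0,1]$ and have product at least $1/2$. Each is therefore at least $1/2$.

Computing $\lfloor\kappa\rfloor_2$ only requires comparing the rational number $\rho_e^2$ with powers of two. As $\rho_e^2\le2^{2L+2}/\nu$, all iterates have polynomial bit length.

For Step 2 we use the following theorem [4]. A positive definite sum of rank-one matrices $\Phi\in\mathbb R^{d\times d}$ can be reweighted, in deterministic polynomial time, into a sum $\Sigma'$ of at most $16d$ of its terms with $\Phi\preceq\Sigma'\preceq\frac{25}9\Phi$. We only use the upper bound $4\Phi$, which leaves room for finite precision.

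The terms have the form $\beta vv^\top$, where $v$ is a nonzero $v_e$ or a coordinate vector. Round each positive $\beta$ up to the least power of two that is also at least $\beta_0=\lfloor\nu/(16d\,2^{2L+2})\rfloor_2$. The result satisfies
$$\Phi\preceq\tilde\Sigma\preceq8\Phi+\nu I\preceq9\Phi .$$
Hence $\rho_e/3\le\|v_e\|_{\tilde\Sigma}\le\sqrt2\rho_e$. The bounds on $w_e$ follow because $6\sqrt2<9$. Swapping $i$ and $j$ negates $v_e$, so $w$ is symmetric.

Finally, $w$ is determined by $\tau$ and at most $16d$ pairs $(v,\beta)$. There are at most $MT^2+d$ choices of $v$. Since $\|v\|\ge1$, each $\beta$ is a power of two in $[\beta_0,18N2^{2L+3}]$. Also, $\tau$ is a power of two in $[1/(2048N),1]$. Let $\mathcal W$ contain the weights arising from all such descriptions with $\tilde\Sigma\succ0$. Counting them gives $\ln|\mathcal W|=O(d\ln(2dMTLN))$. ∎

### Proof of Lemma 2

**Discretization.** Put $\eta=1/(8N^2T)$ and $\eta'=\eta/(T+1)$. Consider the hyperplanes $\lambda\cdot v_e=\ln(t\eta')$, for all triples with $v_e\ne0$ and $t=1,\dots,1/\eta'$. An arrangement of $H$ hyperplanes has at most $(2H+1)^d$ faces, which we call cells. So there are $e^{O(\Lambda_0)}$ cells.

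On a cell, each $\min\{1,e^{\lambda\cdot v_e}\}$ varies by at most $\eta'$. So does its minimum over $j$, which is $y_i=e^{\lambda\cdot\phi_i^m}/\max_je^{\lambda\cdot\phi_j^m}$. Since $q_i^m=y_i/\sum_jy_j$ and $\sum_jy_j\ge1$, each $q_i^m$ varies by at most $\eta$.

Fix a group, a cell, a weight $w$, and $t\ge1$. We drop the round index when discussing one attack.

**Inequality (3).** Let $\ell(u)=u/2-\ln\cosh(u/2)$, so that $e^{-\ell(u)}=(1+e^{-u})/2$. To a non-deceptive attack on $i$ assign $X_i(\lambda)=\sum_jq_jw_{ij}\ell(u_{ij})$. We have $e^{-u_{ij}}=p_jq_i/(p_iq_j)$. Jensen's inequality and $x^w\le1-w+wx$ give
$$e^{-X_i(\lambda)}\le F_i(\lambda):=1+\frac12\sum_jw_{ij}\Big(\frac{p_jq_i}{p_i}-q_j\Big).$$
By symmetry of $w$, $\sum_ip_iF_i(\lambda)=1$. On the cell, $F_i$ varies by at most $\frac\eta2(1/p_i+T)$. Therefore $\mathbb E\sup_{\rm cell}e^{-X_i}\le1+\eta T$.

Now use independence, $(1+\eta T)^N\le e$, and Markov's inequality. Except with probability $e^{1-t}$, the sum of the $X_i(\lambda)$ over the non-deceptive attacks in $G$ is at least $-t$ throughout the cell. This is (3) with $2t$ in place of $\Lambda$.

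**Inequality (4).** Assign instead
$$X_i(\lambda)=\sum_j\Big(q_j-\frac{p_jq_i}{p_i}\Big)_+=\sum_jq_j(1-e^{-u_{ij}})_+\le\sum_jq_j\min\{1,|u_{ij}|\}.$$
It lies in $[0,1]$, and
$$\mathbb EX_i=\sum_{i,j}(p_iq_j-p_jq_i)_+\ge\sum_i(p_i-q_i)_+=\mathrm{TV}_m(\lambda,\lambda^{\rm true}).$$
Replacing $X_i$ by its infimum over the cell lowers the mean by at most $2\eta T$. Hoeffding's inequality for these infima gives (4) throughout the cell, with error $1+\sqrt{N_Gt}$, except with probability $e^{-2t}$.

**Inequality (5).** Also fix a second cell and $Z$. On the pair of cells, $h_i^m$ varies by at most $4\eta NT$. The sum in (5) therefore varies by at most $8\eta N^2T=1$. Hoeffding's inequality at one pair of representatives gives error $1+\sqrt{N_Gt}$, except with probability $2e^{-2t}$.

A union bound over groups, cells, weights and $Z$ succeeds with $t=O(\Lambda_0)$. Taking $C_0$ large proves the lemma. ∎

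### Proof of Lemma 3

Put $\Delta=\lambda^{\rm true}-\lambda$, and suppose that $g_G(\lambda)\cdot\Delta\le1$. We show that $\mathrm{TV}_G(\lambda,\lambda^{\rm true})=O(\alpha_G)$.

Let $a_e=n_i^m\tilde q_j^m\le\mu_e$ be the non-deceptive mass. The remaining mass totals at most $B:=Z_G-N_G\le k/512$. Since $|u_e|\le2^{2L+3}$, the accuracy of $\tilde q$ gives
$$\sum_e\big(n_i^mq_j^m(\lambda)-a_e\big)|u_e|\le1.\tag{6}$$
Define
$$r=\sqrt{\Delta^\top\Sigma\Delta},\qquad S=\sum_ea_e\,\omega(\rho_e)\min\{u_e^2,|u_e|\}.$$
By Cauchy–Schwarz, $|u_e|\le r\rho_e$. In particular, $w_e|u_e|\le\tau r$ and $\kappa(\rho_e)u_e^2\le r^2$.

**An upper bound on $S$.** We have $\ln\cosh(u/2)\ge\frac19\min\{u^2,|u|\}$. For $|u|\le1$ this follows from $\ln\cosh x\ge x^2/2-x^4/12$, and for larger $|u|$ from convexity. By (3), (6) and Lemma 1,
$$1\ge g_G(\lambda)\cdot\Delta\ge\tfrac2{81}S-2\Lambda-B\tau r.$$
Hence
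$$S\le122\Lambda+\tau kr/8.\tag{7}$$

**A lower bound on $S$.** Suppose $r\ge1$. From $\Sigma\preceq2\Phi(\Sigma)$ and $2\nu\|\Delta\|^2\le1/4$,
$$r^2\le\frac14+\frac{2B}kr^2+\frac2k\sum_ea_e\kappa(\rho_e)u_e^2 .$$
Thus $\sum_ea_e\kappa(\rho_e)u_e^2\ge kr^2/4$. Moreover,
$$\min\{u_e^2,|u_e|\}\ge\frac{u_e^2}r\min\{1,1/\rho_e\},\qquad\omega(\rho)\min\{1,1/\rho\}=\tau\kappa(\rho).$$
It follows that $S\ge\tau kr/4$. Together with (7), this yields
$$S\le244\Lambda,\qquad\tau kr\le976\Lambda.\tag{8}$$
If $r<1$, then (8) follows directly from (7) and $\tau k\le\Lambda$.

**Passing to total variation.** For triples with $\rho_e\le\tau$ we have $\omega(\rho_e)=1$, so Cauchy–Schwarz gives
$$\sum_{\rho_e\le\tau}a_e\min\{1,|u_e|\}\le\sqrt{N_GS}\le16\sqrt{N_G\Lambda}.$$
For $\rho_e>\tau$ we have
$$\min\{1,|u_e|\}\le976\min\{1,\rho_e\}=976\,\kappa(\rho_e)\rho_e^2 .$$
This is immediate if $\tau=1$. Otherwise $\tau k=\Lambda$, and (8) gives $r\le976$.

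Since $\operatorname{tr}(\Sigma^{-1}\Phi(\Sigma))\le d$, we have $\sum_e\mu_e\kappa(\rho_e)\rho_e^2\le2kd$. Now (4) and (6) give
$$N_G\mathrm{TV}_G(\lambda,\lambda^{\rm true})\le1+17\sqrt{N_G\Lambda}+1952kd.$$
Finally, $kd\le d+2048dfN_G$. If $\Lambda\le N_G$, then $d\le\Lambda\le\sqrt{N_G\Lambda}$ and the claim follows. If $\Lambda>N_G$, it follows from $\mathrm{TV}_G\le1$. ∎

### Proof of Lemma 4

We use the central-cut ellipsoid method [13, Theorem 3.2.1]. Suppose a closed convex set $\mathcal K$ lies in a known ball of radius $R$, and each query receives a nonzero cut retaining $\mathcal K$. Then, in time polynomial in $d$, $\log R$, $\log(1/\epsilon)$ and the cost of the cuts, the method encloses $\mathcal K$ in an ellipsoid of volume at most $\epsilon$.

Let $\mathcal K$ be the ball of radius $(Z2^{L+1})^{-1}$ around $\lambda^{\rm true}$. Set the step limit using some $\epsilon<\operatorname{vol}\mathcal K$ of polynomial bit length. Since $\|g_G\|\le Z2^{L+1}$, any cut with $g_G(\lambda)\cdot(\lambda^{\rm true}-\lambda)>1$ is nonzero and retains $\mathcal K$. So do the cuts from the ball constraint. By Lemma 3, some $\lambda^\circ\in\mathcal L_G$ must therefore satisfy $\mathrm{TV}_G(\lambda^\circ,\lambda^{\rm true})\le C_1\alpha_G$.

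Decompose
$$z_i^m-Z_mq_i^m=N_m(p_i^m-q_i^m)+(n_i^m-N_mp_i^m)+\big[z_i^m-n_i^m-(Z_m-N_m)q_i^m\big].$$
Since the tests $h$ take values in $[0,1]$, (5) gives
$$\mathrm{score}(\lambda^\circ)\le N_GC_1\alpha_G+\sqrt{N_G\Lambda}+fN_G=O(N_G\alpha_G).$$
The test $h=h(\lambda_G,\lambda^\circ)$ satisfies
$$\sum_i\big(q_i^m(\lambda_G)-q_i^m(\lambda^\circ)\big)h_i^m\ge\mathrm{TV}_m(\lambda_G,\lambda^\circ)-1/Z.$$
Multiply by $Z_m$, sum over $m\in G$, and use $Z_m\ge N_m$:
$$N_G\mathrm{TV}_G(\lambda_G,\lambda^\circ)\le1+\mathrm{score}(\lambda_G)+\mathrm{score}(\lambda^\circ)\le2+2\,\mathrm{score}(\lambda^\circ).$$
The triangle inequality finishes the proof. ∎

### Proof of Theorem 2

Work on the event of Lemma 2, which depends only on the non-deceptive attacks. Since $N_m\le Z_m\le2N_m$, the distances $\widetilde{\mathrm{TV}}_G$ and $\mathrm{TV}_G$ differ by at most a factor of two.

If Stage 2 cuts with $G$, then $\mathrm{TV}_G(\lambda,\lambda_G)>2C_2\alpha_G$. Lemma 4 gives $\mathrm{TV}_G(\lambda,\lambda^{\rm true})>C_1\alpha_G$, so by Lemma 3 the cut is nonzero and retains $\mathcal K$. The volume bound then forces an output before the step limit.

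The output satisfies $\widetilde{\mathrm{TV}}_G(\hat\lambda,\lambda_G)\le6C_2\alpha_G$ for all $G$. Hence
$$\mathrm{TV}_G(\hat\lambda,\lambda^{\rm true})\le13C_2\alpha_G=r_G=O\big(df+\sqrt{\Lambda_0/N_G}\big).$$

There are at most $M+2$ ellipsoid runs, and all lists have polynomial length. Attack probabilities are needed only to polynomially many bits of additive accuracy. They can be computed after subtracting the largest exponent. Lemma 1 then gives the running time. ∎

### Proof of Theorem 3

We need two auxiliary facts about linear systems, which we prove for completeness.

**Lemma 5.** *There is $H=2^{O(b\log b)}$ with the following property. Given a 3CNF formula on $b^2$ variables and an integer $1\le k\le2^{b^2}$, one can construct in randomized time $\mathrm{poly}(kH)$ a system $A\lambda\ge0$ in $d\le kH$ variables, with $O(d)$ rows and entries in $\{0,\pm1\}$. The construction specifies a coordinate $\lambda_0$, an integer $1\le s\le H$, and $E\ge\max\{k,2s\}$ other coordinates, called counted, which the system forces to be nonnegative. Moreover:*

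*(i) If the formula is satisfiable, there is a 0/1 solution with $\lambda_0=1$ and exactly $s$ nonzero counted coordinates.*

*(ii) If it is unsatisfiable, then with probability at least $0.99$, every real solution with $\lambda_0=1$ has more than $k$ nonzero counted coordinates.*

*Proof.* There are at most $8b^6$ distinct clauses. Split the variables into $b$ blocks of size $b$. Put
$$\eta=1/(16b^7),\quad Y=6k/\eta,\quad\Omega=[Y]\times\{0,1\}^b,\quad Q=\lceil(\log_2|\Omega|+7)/\eta\rceil=O(b^9).$$
Call elements of $[Y]$ states and elements of $\Omega$ edges. Draw independent uniformly random functions $\psi_1,\dots,\psi_Q:\Omega\to[Y]$.

**Hashing.** With probability at least $0.99$,
$$\sum_{\sigma}|\psi_\sigma(X)|\ge(1-\eta)Q|X|\qquad\text{for all }X\subseteq\Omega\text{ with }|X|\le k.\tag{9}$$
To see this, reveal the $Q|X|$ values in order. Each repeats an earlier value of the same function with conditional probability at most $\eta/6$. The probability of at least $j=\lceil\eta Q|X|\rceil$ repeats is at most
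$$\binom{Q|X|}j(\eta/6)^j\le2^{-j}\le(128|\Omega|)^{-|X|}.$$
Summing over nonempty $X$ gives at most $1/127$.

Apply (9) to the level sets of a probability vector $y$ on $\Omega$ with support size at most $k$, and integrate over the level. Some $\sigma$ then satisfies
$$\sum_{x'\in[Y]}\ \max_{e:\psi_\sigma(e)=x'}y(e)\ge1-\eta,\tag{10}$$
where an empty maximum is zero.

**The system.** For each layer $t\in[b]$, word $\pi\in[Q]^{t-1}$ and edge $e=(x,a)$, introduce a counted variable $y_\pi(e)$. For each clause $c$, also introduce $y^c_\pi(e)$. It represents flow that satisfied $c$ before layer $t$. Let $\bar y^c_\pi(x,a)$ denote $y_\pi(x,a)$ if assigning $a$ to block $t$ satisfies $c$, and $y^c_\pi(x,a)$ otherwise. Impose
$$0\le y^c_\pi\le y_\pi,\qquad\sum_ey_\varnothing(e)=\lambda_0,\qquad y^c_\varnothing=0.$$
For $t<b$ and all $\sigma,x'$, impose
$$\sum_ay_{\pi\sigma}(x',a)=\sum_{\psi_\sigma(e)=x'}y_\pi(e),\qquad\sum_ay^c_{\pi\sigma}(x',a)=\sum_{\psi_\sigma(e)=x'}\bar y^c_\pi(e).$$
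For $t=b$, impose $\bar y^c_\pi=y_\pi$. Write each equation as two inequalities. With $s=\sum_{t=1}^bQ^{t-1}$ and $E=s|\Omega|$, the size bounds hold.

**Part (i).** Fix a satisfying assignment with blocks $a_1,\dots,a_b$. Along a word $\pi=\sigma_1\cdots\sigma_{t-1}$, define states $x_1=1$ and $x_{l+1}=\psi_{\sigma_l}(x_l,a_l)$. Let $y_\pi$ be the indicator of $(x_t,a_t)$. Set $y_\pi^c=y_\pi$ if an earlier block satisfies $c$, and $y^c_\pi=0$ otherwise. All constraints hold.

**Part (ii).** Assume (9), and take a solution with $\lambda_0=1$ and at most $k$ nonzero counted coordinates. Every $y_\pi$ is a probability vector. Choose $\sigma_1,\dots,\sigma_{b-1}$ successively so that (10) holds, and write $y_t,y_t^c$ for the vectors along this word.

For each state in layer $t+1$ with an incoming edge, choose one of largest $y_t$-mass as its parent. Non-parent edges carry mass at most $\eta$ in each layer. Label the states of layer 1 by the empty assignment. Label a state with parent $(x,a)$ by the label of $x$ followed by $a$. Give states without a parent arbitrary labels of the right length.

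Fix a clause $c$. Let $F_t$ be the set of layer-$t$ states whose label makes no literal of $c$ true, and put $P_t=\sum_{x\in F_t}\sum_ay^c_t(x,a)$. Then $P_1=0$, and $P_{t+1}$ is the $\bar y_t^c$-mass entering $F_{t+1}$. A parent edge entering $F_{t+1}$ starts in $F_t$ and has $\bar y^c_t=y^c_t$. All other edges contribute at most $\eta$ in total. Hence $P_{t+1}\le P_t+\eta$, and $P_b\le b\eta$.

Draw $(x,a)$ from $y_b$ and extend the label of $x$ by $a$. If this assignment violates $c$, then $x\in F_b$ and $y_b(x,a)=y^c_b(x,a)$. So $c$ is violated with probability at most $b\eta$. As $8b^6\cdot b\eta=1/2$, some assignment satisfies every clause. ∎

**Lemma 6.** *If a system $A'\lambda\ge a'$ in $d$ variables is infeasible and all its entries lie in $\{0,\pm1\}$, then every point violates some row by at least $1/(d+1)!$.*

*Proof.* By Farkas' lemma, some extreme ray $y$ of $\{y\ge0:y^\top A'=0\}$ has $y^\top a'>0$. It has at most $d+1$ nonzero entries. By Cramer's rule, we may scale them to integers at most $d!$. Then $y^\top(a'-A'\lambda)\ge1$ and $\sum_iy_i\le(d+1)!$. ∎

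**The game.** Take $b$ large, and apply Lemma 5 with $k=\lceil(32(C+2)H^2)^{1/\gamma}\rceil$. Put $W=(d+2)!$, $L=d^2$ and $f=2s/E\in[2/d,1]$. We specify each target by its exponent $\lambda\cdot\phi_i$:

- $E$ *anchors*, with exponent $0$;
- one *counter* for each counted coordinate $j$, with exponent $-W\lambda_j$;
- $12E$ *scale targets*, with exponent $-\lambda_0$;
- one *guard* for each row $A_l$, with exponent $-WA_l\lambda-\lambda_0$.

Thus $T=O(d)$, and all features are integral with norm at most $2^L$. Choose $N=d^{O(1)}$ such that $N\ge d^5$ and $(dTL)^CN^{-\gamma}\le1/d$.

Let $\mathbf z$ place $\lfloor(1+f)N/(2E)\rfloor$ attacks on each anchor and counter, and none elsewhere. Let $\bar p$ be uniform on these $2E$ targets. Run the learner on $\mathbf z$.

**Satisfiable formulas.** Let $\lambda^{\rm true}$ be $d$ times the solution in Lemma 5(i). Its norm is at most $2^L$. Exactly $2E-s$ targets have exponent zero, and all of them are anchors or counters. The other targets have total probability at most $Te^{-d}$. Hence
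$$\mathrm{TV}(p,\bar p)\le s/(2E)+Te^{-d}\le f.$$
With probability $1-o(1)$, none of the other targets is attacked. Each target with exponent zero has probability at most $1/(2E-s)\le(1+f/2)/(2E)$. By Hoeffding's inequality, its count exceeds $(1+f)N/(2E)$ with probability at most $e^{-N/(2d^4)}$. So $\mathbf z$ is reachable with probability $1-o(1)$.

Consider the attacker that produces $\mathbf z$ whenever possible and otherwise adds nothing. The assumed guarantee implies that, with probability at least $2/3-o(1)$, the learner's output on $\mathbf z$ satisfies
$$\mathrm{TV}(q(\hat\lambda),\bar p)\le(C+2)d^{1-\gamma}f\le\frac{2(C+2)k^{1-\gamma}H^2}E\le\frac k{16E}.$$

**Unsatisfiable formulas.** Assume the conclusion of Lemma 5(ii). Suppose that some $\lambda$ has $\mathrm{TV}(q(\lambda),\bar p)\le k/(8E)\le1/8$. Let $\Xi=\sum_ie^{\lambda\cdot\phi_i}$. The anchors have total probability $E/\Xi\ge1/4$, so $E\le\Xi\le4E$.

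The scale targets then force $\lambda_0\ge\ln3>1$. The guards force
$$A_l\lambda/\lambda_0\ge-(1+\ln 4E)/W\qquad\text{for all }l.$$
A counter with $\lambda_j\ge2/W$ has probability at most $e^{-2}/E<1/(4E)$, compared with $1/(2E)$ under $\bar p$. So the set $J$ of such coordinates has size at most $k/2$.

Consider the system
$$A\lambda'\ge0,\qquad\lambda'_0=1,\qquad\lambda'_j\le0\quad\text{for all counted }j\notin J.$$
The point $\lambda/\lambda_0$ violates each row by at most $(2+\ln4E)/W<1/(d+1)!$. By Lemma 6, the system is feasible. Any solution has at most $k/2$ nonzero counted coordinates, which contradicts Lemma 5(ii).

**Deciding the formula.** Compute $\mathrm{TV}(q(\hat\lambda),\bar p)$ to within $k/(64E)$, and accept if the estimate is at most $3k/(32E)$. Satisfiable formulas are accepted with probability at least $2/3-o(1)$, and unsatisfiable ones with probability at most $0.01$. The running time is $\mathrm{poly}(kH)=2^{O(b\log b)}$. ∎

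### Proof of Corollary 1

On the event of Theorem 2, $\lambda^{\rm true}\in\mathcal U$, which gives the first inequality. Every $\lambda\in\mathcal U$ has $\mathrm{TV}_m(\lambda,\lambda^{\rm true})\le2r_{\{m\}}$. Hence $V(\mathbf x^m,\lambda)\ge V(\mathbf x^m,\lambda^{\rm true})-2Dr_{\{m\}}$. The second inequality follows because each $\mathbf x^m$ is feasible in the maximin problem. ∎
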